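# Only Cournot Markets Admit a Trap-Free Prediction Loss in Box-Constrained Quadratic Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clarke, Dragotto, Fisac and Stellato fit potential games by descending the distance between predicted and observed equilibria, and they guarantee only stationarity. We determine when a change of loss can rule out spurious basins on noiseless data. We consider strictly convex quadratic potentials, one bounded scalar decision per agent, affinely parametrized linear costs, and all continuous losses of the residual that vanish only at zero. Some such loss avoids spurious basins on every dataset if and only if the game splits, up to a change of units and signs, into independent Cournot markets. In every other game, each loss has arbitrarily many spurious basins on some dataset with a single, identified parameter. The squared loss fails as soon as two agents interact. For Cournot markets, the sum of the absolute errors in the firms' outputs and in total output works. With this loss and an identification condition, a projected and averaged version of their algorithm recovers the parameters from any starting point, up to an error proportional to the smoothing radius.

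## I. Introduction

A regulator who observes equilibria, but not payoffs, can estimate a game by trial and error. It guesses the parameters, computes the equilibria they induce, and corrects the guess to bring these predictions closer to the data. Clarke et al. [1] turn this idea into an algorithm for quadratic potential games. They differentiate the squared prediction error through the active constraints and prove that the gradient of a smoothed loss tends to zero in expectation. Their experiments on Cournot and congestion games reach small test errors, which suggests that more could be true.

We ask how far this guarantee can be pushed toward global convergence. We take the most favorable data, namely exact equilibria of a game in the model class, and we allow the squared error to be replaced by any continuous loss of the residual. When each agent chooses a number in a bounded interval, the answer depends only on the matrix of the potential. Our contributions are the following.

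1. Unless this matrix is a direct sum of Cournot matrices, every residual loss has spurious basins on some noiseless dataset (Theorem III.1). The loss need not be convex, smooth or symmetric. The obstruction appears with three agents and arbitrarily weak interactions.
2. The squared loss, like every strictly convex loss, has such basins unless the matrix is diagonal. We also give a two-market example in the two-parameter Cournot model of [1].
3. For Cournot markets we give a loss without spurious basins, even when demand slopes and quadratic costs are unknown. Under an identification condition, it yields global convergence on noiseless data (Theorem V.1). Among norms, it is forced on a large set of residuals (Proposition V.2).

## II. Related work

### A. Inverse equilibrium

Minimizing prediction error on noisy data is NP-hard in general [2]. One alternative is to penalize the violation of optimality at the observed decisions, through variational inequalities [3], suboptimality [4] or Fenchel–Young losses [5]. Feik, Pinson and Paccagnan [6] recently bounded the equilibrium prediction error by a suboptimality loss for games.

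These surrogates use the agents' objectives and are convex under linear parametrizations, so noiseless data are easy to fit with them. Our negative result is therefore not one of computational hardness. It limits the approach of [1], in which the loss sees only the predicted and the observed equilibrium.

### B. Spurious local minima

The closest landscape result we know is that of Auer, Herbster and Warmuth [7]. For a single neuron, the squared loss can have exponentially many local minima, but these disappear on realizable data. Noninteracting agents behave in the same way, and we show that any interaction destroys this property.

Our proofs study how a loss varies along projected rays. It is classical that the distance from a *feasible* point grows along the projection of a ray leaving it [8]. Observed equilibria with binding constraints correspond to rays that start outside the feasible set. We know of no earlier classification of the games that admit a monotone loss along all rays.

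### C. Stochastic methods

Beyond [1], convergence to generalized stationary points under nonsmooth implicit differentiation is studied in [9]. The last step of our convergence proof is the standard distance argument for variationally coherent problems [10]. We also borrow the invariant norm of a bounded matrix semigroup from Rota and Strang [11]. Our use of an $\ell_1$ distance for a conserved quantity is in the spirit of Crandall and Tartar [12].

## III. Problem formulation

There are $n$ agents, and agent $i$ chooses $x_i\in[0,1]$. The potential is
$$\Phi(x;z)=\tfrac12x^TRx-z^Tx,$$
where $R$ is symmetric and positive definite. The unique equilibrium $x(z)$ minimizes $\Phi$ over the box. It is continuous and piecewise affine in $z$, and it is the only feasible $x$ with
$$(z-Rx)_i\ \begin{cases}\le 0&\text{if }x_i=0,\\ =0&\text{if }0<x_i<1,\\ \ge0&\text{if }x_i=1.\end{cases}\tag{1}$$

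The parameter $\theta$ ranges over a compact convex set $\Theta$. The context of datapoint $k=1,\dots,K$ specifies an affine map $z^k(\theta)$. The dataset is *noiseless* if its observations are $\bar x^k=x(z^k(\theta^\star))$ for some $\theta^\star\in\Theta$.

**Definition III.1 (Residual loss).** A residual loss is a continuous function $\ell:\mathbf R^n\to[0,\infty)$ that vanishes only at $0$. It defines the training loss
$$\mathcal L(\theta)=\frac1K\sum_{k=1}^K\ell\big(x(z^k(\theta))-\bar x^k\big).$$

The choice in [1] is $\ell(d)=\|d\|_2^2$.

**Definition III.2 (Trap).** A trap is a compact set $\Omega\subset\Theta$ such that
$$0<\min_\Omega\mathcal L<\min_{\partial\Omega}\mathcal L,$$
where the boundary is relative to $\Theta$. A loss is *safe* for $R$ if no noiseless dataset has a trap.

A trap contains a local minimum from which no nonincreasing path reaches $\theta^\star$. Since the inequalities are strict, it survives small observation noise and smoothing with a small radius. Plateaus are not traps. They occur for every loss, for instance when all agents are predicted to stay at zero.

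**Definition III.3 (Cournot matrix).** We call $R$ a Cournot matrix if, after reordering the agents, it is block diagonal with blocks $D+uu^T$, where $D$ is diagonal and nonnegative and $u$ has no zero entry.

In the variables $y_i=u_ix_i$, each block has a separable term plus $\frac12(\sum_iy_i)^2$, as in the potential of a Cournot market. Every positive definite $2\times2$ matrix qualifies. For $n\ge4$ almost none does, since the blocks have at most $2n$ free entries in total.

**Theorem III.1.** *A safe loss for $R$ exists if and only if $R$ is a Cournot matrix. More precisely:*

*(a) Suppose $R$ is not a Cournot matrix. For every residual loss and every $M$, some noiseless dataset with a scalar parameter has $M$ disjoint traps. One of its datapoints has an interior equilibrium for all $\theta\in\Theta$, and this equilibrium determines $\theta$.*

*(b) If $R$ is a Cournot matrix, the following loss is safe:*
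$$\ell(d)=\sum_{\text{blocks }J}\Big(\sum_{i\in J}|u_id_i|+\Big|\sum_{i\in J}u_id_i\Big|\Big).\tag{2}$$

*(c) If $R$ is diagonal, the squared loss is safe. Otherwise, the conclusion of (a) holds for every strictly convex residual loss.*

We prove (a) and (c) in Section IV, and (b) in Section V.

## IV. Our construction

We first reduce safety to monotonicity along rays. We then use rays to realize linear operations on the residual that cannot increase a safe loss. Outside the Cournot class, these operations can amplify a tiny residual without bound.

### A. From rays to traps

Call $\ell$ *ray-monotone* if $t\mapsto\ell(x(z+tv)-x(z))$ is nondecreasing on $[0,\infty)$ for all $z,v\in\mathbf R^n$.

**Proposition IV.1.** *A ray-monotone loss is safe. If a residual loss is not ray-monotone, the conclusion of Theorem III.1(a) holds for it.*

*Proof.* If $\ell$ is ray-monotone, then $\mathcal L$ is nondecreasing along every segment leaving $\theta^\star$. A trap $\Omega$ cannot contain $\theta^\star$. So the segment from $\theta^\star$ to a minimizer over $\Omega$ meets $\partial\Omega$ at a point of no larger loss, a contradiction.

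Now suppose that $\varphi(t)=\ell(x(z+tv)-x(z))$ satisfies $\varphi(t_1)>\varphi(t_2)$ with $0<t_1<t_2$. Set $\theta^\star=0$ and take one datapoint with map $z+\theta v$. Add $m$ copies of a datapoint with map
$$(\theta-t_2)e_1-\sum_{i\ne1}e_i .$$
By (1), its equilibrium is $0$ exactly when $\theta\le t_2$. Its loss therefore vanishes for $\theta\le t_2$ and is positive afterwards. For large $m$, the summed loss $S$ of these datapoints satisfies
$$S(t_2)<\min\{S(t_1),S(t_2+1)\}.\tag{3}$$

The function $S$ is continuous and $S(0)=0$. It is constant for large $\theta$, because equilibria are bounded and piecewise affine. Take $M$ rescaled copies of the dataset, with summed loss $\sum_{i=0}^{M-1}S(\theta/H^i)$, and let $\Omega_i=H^i[t_1,t_2+1]$. For large $H$, these intervals are disjoint. On $\Omega_i$, the terms before the $i$-th are constant and the later ones are uniformly small. Hence the strict inequality (3) persists on each $\Omega_i$.

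Let $\Theta$ be a compact interval containing $0$ and all the $\Omega_i$ in its interior. Add a last datapoint with map $R(\frac12\mathbf 1+\eta\theta e_1)$. For small $\eta>0$, its equilibrium $\frac12\mathbf 1+\eta\theta e_1$ is interior on $\Theta$, and its loss is too small to affect the strict inequalities. That loss is positive for $\theta\neq0$, so each $\Omega_i$ is a trap. ∎

### B. Two moves on the residual

For $F\subseteq\{1,\dots,n\}$, we pad vectors indexed by $F$ with zeros. For $j\in F$, define the linear maps
$$B_jd=d-\frac{(Rd)_j}{R_{jj}}\,e_j,\qquad E_{F,j}d=d-d_j\,\frac{R_{FF}^{-1}e_j}{(R_{FF}^{-1})_{jj}}.$$
We call them *moves*. The first replaces $d_j$ by a best response to the other residuals. With $G=F\setminus\{j\}$, the second sets $d_j$ to zero and adds $d_jR_{GG}^{-1}R_{Gj}$ to $d_G$. In particular, $E_{\{j\},j}$ simply erases coordinate $j$.

**Proposition IV.2.** *Let $\ell$ be ray-monotone and let $P$ be a move. If $d$ and $Pd$ lie in $Q=(-\frac12,\frac12)^n$, then $\ell(Pd)\le\ell(d)$.*

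*Proof.* Fix $j\in F$ and let $\sigma=\operatorname{sign}d_j$. Fix $\Lambda\ge0$, with $\Lambda=0$ if $d_j=0$. Define
$$w=(Rd)_F+\Lambda\sigma e_j,\qquad d(t)=d-(1-t)R_{FF}^{-1}w.$$
Let $t\in(0,1)$ be such that $d(t)\in Q$ and, if $\Lambda>0$, also $\sigma d_j(t)>0$. We claim that
$$\ell(d(t))\le\ell(d).\tag{4}$$

Choose an observation $\bar x\in[0,1]^n$ and a direction $v$ as follows.

- For $i\notin F$ with $d_i\ge0$, set $\bar x_i=1-d_i$ and $v_i=H$.
- For $i\notin F$ with $d_i<0$, set $\bar x_i=-d_i$ and $v_i=-H$.
- On $F$, set $v_F=w$ and $\bar x_i=\frac12$. The exception is that $\bar x_j=(1-\sigma)/2$ when $\Lambda>0$.

Let $z=R\bar x-\Lambda\sigma e_j$, so that $x(z)=\bar x$ by (1). For $s\in\{t,1\}$, the point $x=\bar x+d(s)$ is feasible, and
$$(z+sv-Rx)_F=-\Lambda\sigma e_j+sw-(Rd)_F+(1-s)w=0.$$
Each coordinate outside $F$ is at the bound toward which $v_i$ points, so (1) holds there too once $H$ is large. Thus $x(z+sv)-x(z)=d(s)$, and ray-monotonicity gives (4).

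To obtain $B_j$, take $F=\{j\}$ and $\Lambda=0$, and let $t\to0$.

To obtain $E_{F,j}$, we may assume $d_j\ne0$. Fix $\xi\in(0,1)$ and take
$$1-t=\frac{(1-\xi)|d_j|}{\Lambda\,(R_{FF}^{-1})_{jj}}.$$
As $\Lambda\to\infty$, $d(t)$ tends to $\xi d+(1-\xi)E_{F,j}d$. This point lies in $Q$ and has $j$-th entry $\xi d_j$, so (4) applies for large $\Lambda$. Let $\Lambda\to\infty$ and then $\xi\to0$. ∎

### C. An invariant norm

**Proposition IV.3.** *If a ray-monotone residual loss exists, there is a norm $N$ with $N(Pd)\le N(d)$ for every move $P$ and every $d$.*

*Proof.* Suppose that products of moves are unbounded. Then there are finite sequences $d^0,d^1,\dots$, each term obtained from the previous one by a move, in which $\max_q\|d^q\|_\infty/\|d^0\|_\infty$ is arbitrarily large. Scale each sequence so that this maximum norm equals $\frac14$. Proposition IV.2 gives
$$0<\min_{\|d\|_\infty=1/4}\ell(d)\le\ell(d^0).$$
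This is impossible, since $d^0$ can be arbitrarily close to $0$.

The products are therefore bounded. As in [11], let $N(d)$ be the supremum of $\|Pd\|_\infty$ over all products $P$ of moves, including the identity. ∎

**Proposition IV.4.** *If such a norm $N$ exists, then $R$ is a Cournot matrix.*

*Proof.* A positive rescaling of the coordinates conjugates the moves and preserves the Cournot property. We may thus assume that $N(e_k)=1$ for all $k$. Erasing all coordinates but one gives
$$|d_k|\le N(d).\tag{5}$$
Call distinct agents $j,k$ *neighbors* if $R_{jk}\ne0$.

*Step 1: the diagonal.* For $k\neq j$ we have $B_je_k=e_k-(R_{jk}/R_{jj})e_j$. By (5), $|R_{jk}|\le R_{jj}$.

*Step 2: neighbors interact with equal strength.* Let $l$ be a neighbor of $j$, and put $h=\sum_{k\ne j,l}R_{jk}d_k$. The map $E_{\{j,l\},j}B_j$ sets $d_j$ to zero and leaves the coordinates outside $\{j,l\}$ unchanged. It replaces $d_l$ by
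$$d_l-\rho\Big(d_l+\frac h{R_{jl}}\Big),\qquad\rho=\frac{R_{jl}^2}{R_{jj}R_{ll}}\in(0,1).$$
Its powers therefore converge to the map
$$d_j\leftarrow0,\qquad d_l\leftarrow-\frac1{R_{jl}}\sum_{k\ne j,l}R_{jk}d_k,\tag{6}$$
which cannot increase $N$. Applying it to $e_k$, for $k\ne j,l$, yields
$$N\big(e_k-(R_{jk}/R_{jl})e_l\big)\le1.\tag{7}$$
By (5), $|R_{jk}|\le|R_{jl}|$. So the nonzero off-diagonal entries of each row have equal modulus. Since $R$ is symmetric, this modulus is a constant $\beta$ on each connected component of the neighbor graph.

*Step 3: two neighbors of an agent are neighbors.* Let $k\ne l$ be neighbors of $j$, and let $\sigma=R_{jk}/R_{jl}=\pm1$. By (7), $d=e_k-\sigma e_l$ has norm at most $1$. The $l$-th entry of $E_{\{j,k,l\},k}d$ is
$$-\sigma+\frac{R_{jj}R_{kl}-R_{jl}R_{jk}}{R_{jj}R_{ll}-R_{jl}^2}.$$
Its modulus is at most $1$ by (5), and the denominator is positive. Hence
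$$\sigma R_{jj}R_{kl}\ge\sigma R_{jl}R_{jk}=\beta^2>0.$$
Thus $k$ and $l$ are neighbors, and $R_{jk}R_{jl}R_{kl}>0$.

Every component is therefore a complete graph whose triangles have positive sign. In a component with at least two agents, fix an agent $j$, and set $s_j=1$ and $s_k=\operatorname{sign}R_{jk}$ for $k\ne j$. Then $R_{kl}=\beta s_ks_l$ for all distinct $k,l$ in the component. Its block equals $D+\beta ss^T$, with $D\ge0$ by Step 1. Blocks of size one have the required form trivially. ∎

*Proof of Theorem III.1(a) and (c).* If $R$ is not a Cournot matrix, Propositions IV.3 and IV.4 show that no residual loss is ray-monotone. Proposition IV.1 then gives (a).

If $R$ is diagonal, each $x_i(z+tv)$ is monotone in $t$, so the squared loss is ray-monotone. Otherwise, choose neighbors $j,k$, and let $d$ be a small nonzero multiple of $e_k$. Then $B_jd\neq d$, and erasing coordinate $j$ of $B_jd$ returns $d$. For a ray-monotone $\ell$, Proposition IV.2 gives $\ell(B_jd)=\ell(d)$. The midpoint $d'$ of $d$ and $B_jd$ satisfies $B_jd'=B_jd$, so $\ell(d')\ge\ell(d)$. Hence $\ell$ is not strictly convex, and Proposition IV.1 gives (c). ∎

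**Remark.** In [1], the constraints may depend on the context. If contexts may translate the box, part (a) extends to every continuous loss $\ell(x,\bar x)\geq0$ that vanishes only when $x=\bar x$. To see this, fix $x^\circ$ and apply (a) to $d\mapsto\ell(x^\circ+d,x^\circ)$. Then translate each game so that its observation is $x^\circ$.

## V. Convergence analysis

We now show that Cournot markets do admit a safe loss. Here the quadratic part of the potential may also be unknown.

**Assumption 1 (Cournot data).** Each datapoint is a market with potential
$$\tfrac12\sum_{i=1}^nr_i(\theta)x_i^2+\tfrac12r_0(\theta)\Big(\sum_{i=1}^nx_i\Big)^2-z(\theta)^Tx.$$
Each $x_i$ ranges over a closed interval, possibly unbounded, that does not depend on $\theta$. The coefficients are affine in $\theta$, and $r_0,\dots,r_n$ are positive on $\Theta$. The intervals and coefficients may vary across markets. The observations are the equilibria at some $\theta^\star\in\Theta$.

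The Cournot game of [1] is the case $r_0=r_i=b$, $z_i=a-c_i$, $x_i\ge0$. We use the loss
$$\ell_C(d)=\sum_{i=1}^n|d_i|+\Big|\sum_{i=1}^nd_i\Big|.$$
For a given market, let $d(\theta)$ be its residual and let $I(\theta)$ be the set of firms predicted to be at a bound. Define
$$\psi(\theta)=\max\Big\{0,\ \ell_C(d(\theta))-2\sum_{i\in I(\theta)}|d_i(\theta)|\Big\}.$$
Thus $\psi$ equals the loss whenever every firm predicted at a bound is also observed there. Let $\kappa>0$ be the minimum of $r_i(\theta^\star)/r_i(\theta)$ over all markets, all $0\le i\le n$ and all $\theta\in\Theta$.

**Proposition V.1.** *Under Assumption 1, fix a market and $\theta\in\Theta$. Let $\theta_t=\theta^\star+t(\theta-\theta^\star)$ and $\varphi(t)=\ell_C(d(\theta_t))$. For all but finitely many $t\in(0,1)$,*
$$t\varphi'(t)\ge\kappa\,\psi(\theta_t)\ge0.$$
*In particular, $\varphi$ is nondecreasing and the training loss has no traps.*

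*Proof.* Introduce an unconstrained coordinate $x_0=-\sum_{i\ge1}x_i$, with $z_0=0$. The equilibrium minimizes $\sum_{i=0}^n(\frac12r_ix_i^2-z_ix_i)$ subject to the bounds and $\sum_{i=0}^nx_i=0$. Moreover, $\varphi=\sum_{i=0}^n|d_i|$. The optimality conditions are
$$r_ix_i-z_i+\nu_i=\pi,\qquad i=0,\dots,n.$$
Here $\pi$ is a common multiplier, $\nu_i<0$ only at a lower bound, and $\nu_i>0$ only at an upper bound.

The equilibrium is continuous and piecewise rational in $t$. Outside finitely many $t$, the signs $s_i=\operatorname{sign}d_i$ and the set $F\ni0$ of coordinates not at a bound are locally constant. For $i\in F$, differentiation gives
$$r_ix_i'+(r_i'x_i-z_i')=\pi'.$$
Since the coefficients are affine in $t$,
$$t(r_i'x_i-z_i')=\big(r_i(t)x_i-z_i(t)\big)-\big(r_i(0)x_i-z_i(0)\big)=\pi(t)-\pi(0)-w_i,$$
where $w_i=r_i(0)d_i-\nu_i(0)$. Therefore
$$t\,x_i'=(w_i-\gamma)/r_i\qquad(i\in F)$$
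for a number $\gamma$ that does not depend on $i$.

If $\nu_i(0)\ne0$, coordinate $i$ has left the bound at which it was observed, so $-\nu_i(0)$ has the sign of $d_i$. In all cases, $w_i$ has sign $s_i$ and $|w_i|\ge r_i(0)|d_i|$.

Because $\sum_{i\in F}x_i'=0$, the number $\gamma$ is the mean of the $w_i$ over $F$ with weights $1/r_i$. Let $\bar s\in[-1,1]$ be the mean of the $s_i$ with the same weights. Let $m_+$ and $m_-$ be the sums of the positive and negative parts of the $d_i$ over $F$. Then
$$t\varphi'=\sum_{i\in F}\frac{s_i(w_i-\gamma)}{r_i}=\sum_{i\in F}\frac{|w_i|}{r_i}(1-s_i\bar s)\ge\kappa\big[(1-\bar s)m_++(1+\bar s)m_-\big]\ge2\kappa\min\{m_+,m_-\}.$$
The residuals $d_0,\dots,d_n$ sum to zero, so their positive and negative parts each total $\varphi/2$. Thus $2\min\{m_+,m_-\}\ge\psi$. The absence of traps follows as in Proposition IV.1. ∎

*Proof of Theorem III.1(b).* If every $D$ is positive definite, apply Proposition V.1 to each block in the variables $y_i=u_ix_i$. This shows that (2) is ray-monotone. In general, apply the same argument to $R+\eta\,\mathrm{Id}$, which has the same vectors $u$, and let $\eta\to0$. Equilibria are continuous in $R$, so ray-monotonicity passes to the limit. ∎

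To exclude plateaus, we need the data to identify the parameters. Let $\Theta_\epsilon$ be the closed $\epsilon$-neighborhood of $\Theta$. Write $\mathcal L_k$ and $\psi_k$ for the loss $\ell_C$ and the function $\psi$ of market $k$.

**Assumption 2 (Identification).** Assumption 1 holds on $\Theta_\epsilon$, with $\kappa$ computed there and $\theta^\star\in\Theta$. For some $\alpha>0$,
$$\frac1K\sum_k\psi_k(\theta)\ge\alpha\|\theta-\theta^\star\|_2\qquad\text{on }\Theta_\epsilon.$$

The inequality holds, for example, if one market stays interior on $\Theta_\epsilon$ and its equilibrium is a bi-Lipschitz function of $\theta$.

We run the algorithm of [1] with the loss $\ell_C$ and a projection. At step $t$, draw $k$ uniformly, draw $\tilde\theta$ uniformly from the ball of radius $\epsilon>0$ around $\theta^{(t)}$, and set
$$\theta^{(t+1)}=\operatorname{Proj}_\Theta\big(\theta^{(t)}-\eta_t\nabla\mathcal L_k(\tilde\theta)\big).$$
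Let $\hat\theta$ be the average of $\theta^{(1)},\dots,\theta^{(T)}$ with weights $\eta_t$. Let $\Gamma$ be a common Lipschitz constant of the $\mathcal L_k$ on $\Theta_\epsilon$.

**Theorem V.1.** *Under Assumption 2, for every starting point $\theta^{(1)}\in\Theta$,*
$$\mathbf E\|\hat\theta-\theta^\star\|_2\le\frac{\|\theta^{(1)}-\theta^\star\|_2^2+\Gamma^2\sum_{t\le T}\eta_t^2}{2\kappa\alpha\sum_{t\le T}\eta_t}+\frac{\Gamma\epsilon}{\kappa\alpha}.$$
*The error is $O(T^{-1/4}+\epsilon)$ for the step sizes $\eta_t=t^{-3/4}$ of [1], and $O(T^{-1/2}+\epsilon)$ for $\eta_t=T^{-1/2}$.*

*Proof.* Apply Proposition V.1 on every segment of $\Theta_\epsilon$ leaving $\theta^\star$. Integration in polar coordinates shows that
$$\nabla\mathcal L_k(\theta)^T(\theta-\theta^\star)\ge\kappa\psi_k(\theta)$$
for almost every $\theta\in\Theta_\epsilon$. Let $\Delta_t=\|\theta^{(t)}-\theta^\star\|_2$. Conditionally on $\theta^{(t)}$, Assumption 2 and Jensen's inequality give
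$$\mathbf E\big[\nabla\mathcal L_k(\tilde\theta)^T(\theta^{(t)}-\theta^\star)\big]\ge\kappa\alpha\,\mathbf E\|\tilde\theta-\theta^\star\|_2-\Gamma\epsilon\ge\kappa\alpha\Delta_t-\Gamma\epsilon.$$
Projection does not increase the distance to $\theta^\star$, so
$$\mathbf E\Delta_{t+1}^2\le\mathbf E\Delta_t^2-2\eta_t(\kappa\alpha\,\mathbf E\Delta_t-\Gamma\epsilon)+\eta_t^2\Gamma^2.$$
Sum over $t$ and use the convexity of the norm. ∎

There is little freedom in the choice of a safe norm.

**Proposition V.2.** *In the setting of Section III, let $n\ge3$ and $R=D+\beta\mathbf 1\mathbf 1^T$, with $\beta>0$ and $D\ge0$ diagonal. For every safe norm $\ell$ there is a $c>0$ such that $\ell\le c\,\ell_C$. Equality holds at every $d$ with at most $n-2$ positive and at most $n-2$ negative entries.*

*Proof.* By Propositions IV.1 and IV.2 and homogeneity, neither the moves nor the maps (6) increase $\ell$. Using (6) with a third index $j$, and then erasing coordinate $k$, gives
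$$\ell(e_l)\le\ell(e_k-e_l)\le\ell(e_k)\qquad(k\ne l).$$
So all these values equal one number, which we call $2c$.

Let $m_\pm$ now be the sums of the positive and negative parts of $d_1,\dots,d_n$. Then $d$ is a nonnegative combination of the vectors $\pm e_k$ and $e_k-e_l$, with total weight $\max\{m_+,m_-\}=\ell_C(d)/2$. This proves the upper bound.

For equality, erase the negative entries of $d$ and apply (6) with $j,l$ outside the remaining support. The $l$-th entry becomes $-m_+$, so $\ell(d)\ge2c\,m_+$. The same argument applies to $m_-$. ∎

## VI. Examples

### A. Cournot games

The squared loss fails even in the two-parameter model of [1]. Let the price be $a-b(x_1+x_2)$, with $x\geq0$ and true parameters $(a,b)=(62,1)$. Two duopolies with unit costs $(0,1)$ and $(1,18)$ have equilibria $(21,20)$ and $(26,9)$.

For $2<a<35$, both firms produce in the first market, and only the first firm produces in the second. With $p=a/b$ and $q=1/b$, the squared loss in this region satisfies
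$$2\mathcal L=\Big(\frac{p+q}3-21\Big)^2+\Big(\frac{p-2q}3-20\Big)^2+\Big(\frac{p-q}2-26\Big)^2+81.$$
This quadratic is strictly convex. At $(p,q)=(58,2)$ the three residuals are $-1,-2,2$, and both partial derivatives vanish. Hence $(a,b)=(29,\frac12)$ is a strict local minimum, with loss $45$ and half the true demand slope.

The first market is interior for $a>2$, and its equilibrium is an invertible linear function of $(p,q)$. Assumption 2 therefore holds whenever $\theta^\star\in\Theta$ and $\Theta_\epsilon\subset\{a>2,\ b>0\}$. On the same data, Theorem V.1 guarantees recovery with $\ell_C$, up to $O(\epsilon)$, from every starting point.

### B. Congestion games

Let three agents each split one unit of traffic between two routes, and let $x_i$ be the share on the first route. The first routes of agents 1 and 2 share one edge, and those of agents 2 and 3 share another. All other edges are private, and every route contains one.

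Edge costs are affine in the load, with known positive slopes. The constant terms on private edges depend affinely on $\theta$, with coefficients set by the context. (In the experiments of [1], the slopes are the unknowns instead.)

Here $R_{12},R_{23}>0$ and $R_{13}=0$, so $R$ is not a Cournot matrix. By Theorem III.1, no residual loss is safe, however small the slopes of the shared edges are.

### C. One-sided constraints

The classification needs both bounds. Suppose the only constraints are $x\ge0$, and $R$ has nonpositive off-diagonal entries. Then $\ell(d)=d^TRd$ is ray-monotone.

To see this, let $\bar\lambda=Rx(z)-z\ge0$. At a generic point of a ray, let $F$ be the set of positive coordinates and let $I$ be its complement. Then $t\,d_F'=R_{FF}^{-1}(Rd+\bar\lambda)_F$, and so
$$\tfrac t2(d^TRd)'=(Rd)_F^TR_{FF}^{-1}(Rd)_F+\bar\lambda_F^T\big(d_F+R_{FF}^{-1}R_{FI}d_I\big).$$
This is nonnegative, because $R_{FF}^{-1}\ge0$, $R_{FI}\le0$ and $d_I\le0$ entrywise, while $\bar\lambda_jd_j\ge0$ for all $j$.

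## VII. Conclusions

For strictly convex quadratic potential games on boxes, we characterized when some residual loss is free of traps on all noiseless datasets. This happens exactly for independent Cournot markets. There, a change of loss upgrades the stationarity guarantee of [1] to global recovery, provided the data are noiseless and satisfy an identification condition. In every other game of this class, no residual loss can exclude spurious basins. The classification for general polyhedra, and a version of Theorem V.1 for noisy observations, remain open.

## References

[1] S. Clarke, G. Dragotto, J. Fernández Fisac and B. Stellato. Learning rationality in potential games. arXiv:2303.11188, 2023.

[2] A. Aswani, Z.-J. M. Shen and A. Siddiq. Inverse optimization with noisy data. *Operations Research*, 2018.

[3] D. Bertsimas, V. Gupta and I. C. Paschalidis. Data-driven estimation in equilibrium using inverse optimization. *Mathematical Programming*, 2015.

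[4] P. Mohajerin Esfahani, S. Shafieezadeh-Abadeh, G. A. Hanasusanto and D. Kuhn. Data-driven inverse optimization with imperfect information. *Mathematical Programming*, 2018.

[5] Z. Li, Y. Wu, J. Chen and X. Mao. A Fenchel-Young loss approach to data-driven inverse optimization. arXiv:2502.16120, 2025.

[6] A. Feik, P. Pinson and D. Paccagnan. Suboptimality loss for inverse learning from imperfect equilibria. arXiv:2609.23200, 2026.

[7] P. Auer, M. Herbster and M. K. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.

[8] Ph. L. Toint. Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space. *IMA Journal of Numerical Analysis*, 1988.

[9] J. Bolte, T. Le, E. Pauwels and A. Silveti-Falls. Nonsmooth implicit differentiation for machine learning and optimization. arXiv:2106.04350, 2021.

[10] Z. Zhou, P. Mertikopoulos, N. Bambos, S. Boyd and P. Glynn. On the convergence of mirror descent beyond stochastic convex programming. *SIAM Journal on Optimization*, 2020.

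[11] G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 1960.

[12] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society*, 1980.
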